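# The Value of Sequential Allocation in the Construction of k-out-of-n Reliability Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system works if at least $k$ of its $n$ components work. An investment of $x$ in component $i$ makes it work, independently of the others, with probability $P_i(x)$. For a given budget, let $W$ be the best reliability when all investments are made at once, and $V$ the best when each outcome is seen before the next investment is chosen. We bound $V$ in terms of $W$ for arbitrary increasing $P_i$, uniformly in $n$.

At high reliability, the critical exponent $\rho$ in the inequality $1-V\ge c\,(1-W)^\rho$, where $c>0$ may depend on $k$ and $\rho$, lies between $\ln k-4$ and $\ln k+3$. For identical components it is at most $8$ for every $k$, and at least $3/2$ when $k=2$. At low reliability, $V\le CW\ln(e/W)$ with an absolute constant $C$. The logarithm is needed even for $k=2$ and identical components. With $d$ resources in place of one, this bound acquires a factor $\ln(1+\min(d,k))$, whose order is also best possible.

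## 1. Introduction

A budget $A$ is to be divided among $n$ components, at least $k$ of which must work. Component $i$ is built at most once, and works with probability $P_i(x)$ if $x$ is invested in it. We assume only that $P_i$ is nondecreasing and $P_i(0)=0$. Given the investments, the components are independent.

A *plan* fixes all investments in advance. A *policy* chooses the next component and its investment after seeing the earlier outcomes, and respects the budget on every path. Let $W$ and $V$ be the suprema of the system reliability over plans and over policies. Randomization does not increase $V$, so policies will be deterministic.

Derman, Lieberman and Ross [6] introduced both problems for a common function $P$. They proved that equal investments are optimal, so that $V=W$, when $\ln(1-P)$ is convex. For $P(x)=\min(x,1)$ they solved the sequential problem with $k=2$ and conjectured a policy for general $k$. Storopoli [12] has shown that this policy is optimal for small budgets, and in its limiting form for unbounded $n$, but not in general. These results concern special response functions. Our question is how much the sequential builder can gain when the response functions are arbitrary.

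Comparisons of this kind are now called adaptivity gaps. Constant gaps are known for the expected value in the stochastic knapsack problem [4] and for submodular objectives [2, 8]. The indicator of at least $k$ successes is not submodular when $k\ge2$. The problem of adaptively maximizing the probability of reaching a target was studied in [9]. Decoupling inequalities [5] compare moments, or tails at different thresholds. Here the threshold and the budget are the same in both problems. To our knowledge, the bounds below have not been obtained before.

We also allow $d$ resources. Each component then has a set of *options*, each consisting of a cost vector in $[0,\infty)^d$ and a success probability, and the budget is a vector. The null option, with cost and probability zero, is always available. We use repeatedly the fact that **the options chosen along any one path of a policy form a plan**.

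Section 2 shows that the worst-case exponent relating the two failure probabilities is $\ln k+O(1)$. Section 3 shows that, for one budget and identical components, this exponent is bounded independently of $k$. Section 4 treats low reliability, and Section 5 shows that its bound has the right order in the model of [6]. The last section shows that the dependence on $d$ has the right order as well.

Several of the tools are standard: the exponential martingales used by Freedman [7], the method of mixtures [11], exponential tilting, and the rounding of a vertex of a linear program. The submartingale of Section 2 changes its parameter with a running maximum, in the spirit of Azéma and Yor [1].

## 2. The Case of High Reliability

**Theorem 1.** *For any number of resources and every $0<\gamma<1$,*
$$1-V\ \ge\ (1-\gamma)\,\big[\gamma(1-W)\big]^{(3+\ln k)/(1-\gamma)} .$$

**Proof.** Assume $W<1$ and put $L=-\ln(1-W)$. For $\theta>0$ define
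$$g_\theta(p)=-\theta^{-1}\ln(1-p+pe^{-\theta}).$$
Then $0\le g_\theta(p)\le1$. Since $\theta g_\theta(p)$ is concave in $\theta$ and vanishes at $0$, $g_\theta(p)$ is nonincreasing in $\theta$. Every plan fails with probability at least $e^{-L}$. By Markov's inequality, its success probabilities $p_i$ therefore satisfy
$$\sum_i g_\theta(p_i)\le k-1+L/\theta\qquad(\theta>0).\tag{1}$$

Fix a policy, and add null stages so that it has exactly $n$ stages. Let $p_t$ be the success probability at stage $t$, let $X_t\in\{0,1\}$ be the outcome, and let $S_t=X_1+\dots+X_t$. Put
$$b=L+\ln(1/\gamma),\qquad \theta_j=b/j\quad(1\le j\le k).$$

We define a process $Y_t$ and a *phase* $j_t$, starting from $Y_0=0$ and $j_0=1$. If $j_{t-1}=j$, let
$$Y_t=Y_{t-1}+g_{\theta_j}(p_t)-X_t .$$
Put $j_t=j+1$ if $Y_t\ge j$ and $j<k$, and put $j_t=j$ otherwise. The increments of $Y$ are at most $1$. Hence $Y_t<j_t$ whenever $j_t<k$, and a change from phase $j$ to phase $j+1$ occurs with $j\le Y_t<j+1$.

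If $j_t=j$, every parameter used so far is at least $\theta_j$. Applying (1) to the path gives $Y_t\le k-1-S_t+L/\theta_j$, that is,
$$\theta_j(Y_t-j+1)\le\theta_j(k-j-S_t)+L.\tag{2}$$

Now define
$$U_j(y)=e^{\theta_j(y-j+1)}-\gamma,\qquad w_1=1,\qquad w_{j+1}=w_j\exp\frac{2\theta_j-\theta_{j+1}}{1-\gamma},$$
and let $Z_t=w_{j_t}U_{j_t}(Y_t)$. We claim that $Z$ is a submartingale. If $j_{t-1}=j$, the definition of $g$ gives
$$E[U_j(Y_t)\mid\text{past}]=U_j(Y_{t-1}).$$
It remains to show that a change of phase cannot decrease $Z$. Let $j\le y<j+1$, and put $a=e^{\theta_{j+1}(y-j)}\ge1$ and $R=e^{2\theta_j-\theta_{j+1}}\ge 1$. By Bernoulli's inequality,
$$\frac{U_j(y)}{U_{j+1}(y)}\le\frac{Ra-\gamma}{a-\gamma}\le1+\frac{R-1}{1-\gamma}\le R^{1/(1-\gamma)}=\frac{w_{j+1}}{w_j}.$$
This proves the claim. Thus $EZ_n\ge Z_0=1-\gamma$.

If $S_n\ge k$, the right side of (2) is at most $L-b=\ln\gamma$, so $Z_n\le0$. In all cases $Z_n\le w_ke^L$. Indeed, for $j_n=k$ this follows from (2), and for $j_n=j<k$ we have $Z_n\le w_je^{\theta_j}\le w_{j+1}$. Consequently
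$$\Pr(S_n<k)\ge(1-\gamma)e^{-L}/w_k .$$
Finally, $L\le b$ and
$$(1-\gamma)\ln w_k=\sum_{j<k}\theta_j+\theta_1-\theta_k\le b(2+\ln k).$$
Since $e^{-b}=\gamma(1-W)$, the theorem follows. ∎

Let $\rho_k$ be the infimum of the numbers $\rho$ for which there is a constant $c=c(k,\rho)>0$ such that $1-V\ge c(1-W)^\rho$ in every problem with one budget and threshold $k$.

**Proposition 1.** *For $k\ge2$,*
$$\ln k-4\le\rho_k\le\ln k+3 .$$
*The lower bound holds even if every $P_i$ is required to be concave and piecewise linear.*

**Proof.** The upper bound follows by taking $\gamma$ small in Theorem 1.

For the lower bound let $A=k-1$ and $0<z<1$. For $1\le i\le k$ put
$$\alpha_i=\frac{i}{k+1},\qquad a_i=\alpha_1+\dots+\alpha_i,\qquad h_i=\frac{1-\alpha_i}{1+\lfloor a_{i-1}\rfloor},$$
where $a_0=0$. The $h_i$ decrease, and $a_k=k/2$. There are $k$ *risky* components, the $i$th having price $1-\alpha_i$ and
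$$P_i(x)=(1-z^{h_i})\min\Big(1,\frac{x}{1-\alpha_i}\Big).$$
There are also $k$ *safe* components, with price $1$ and response $\min(1,x)$.

Consider any plan, and let $\eta=(k+1)^{-2}$. Call a component *funded* if it receives at least $1-\eta$ times its price. An unfunded component fails with probability at least $\eta$. The total price of the funded components is a multiple of $1/(k+1)$, and it is at most $(k-1)/(1-\eta)<k-1+1/(k+1)$. It is therefore at most $k-1$.

Let $T$ be the set of funded risky components, and suppose that $k-1+r$ components are funded in all. The bound on the total price says that $r\le\sum_{i\in T}\alpha_i$. If $r\ge1$, let $i_1<\dots<i_r$ be the $r$ largest members of $T$. Then
$$\sum_l(1-\alpha_{i_l})\le a_{i_1-1},\qquad\text{and hence}\qquad\sum_l h_{i_l}\le1 .$$
The system fails if these $r$ components and all unfunded components fail. If $r\le 0$, failure of the unfunded components is enough. Therefore
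$$1-W\ge\eta^{2k}z.\tag{3}$$

Now consider the policy that builds the risky components in order at full price, and completes the system with safe components as soon as it can afford to. It can pay for all the risky components, since their total price is $k/2\le A$. After $t$ of them, with $F_t$ failures, it has spent $t-a_t$ and needs $k-t+F_t$ more successes. It can afford these exactly when $F_t\le a_t-1$. So it loses only if $F_t\ge\lfloor a_t\rfloor$ for every $t$.

For $1\le j\le k/2$ let $t_j$ be the first $t$ with $a_t\ge j$. On a losing path the $j$th failure occurs at an index at most $t_j$, and $h_{t_j}=(1-\alpha_{t_j})/j$. Summing over the possible sets of failures gives
$$1-V\le2^kz^E,\qquad E=\sum_{j\le k/2}\frac{1-\alpha_{t_j}}{j}.\tag{4}$$
Since $t_j\ge2$, we have $t_j^2/2\le t_j(t_j-1)<2(k+1)j$, and so $\alpha_{t_j}<2\sqrt{j/(k+1)}$. Hence
$$E\ge\ln\frac k2-4\sqrt{\frac{k}{2(k+1)}}>\ln k-4 .$$
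Letting $z\to0$ in (3) and (4) shows that $\rho_k\ge E$. ∎

**Remarks.**

(i) The proof of Theorem 1 uses the constraints only through (1). It therefore applies to any $n$ adapted events with the following property: almost surely, independent trials with the realized conditional probabilities would give fewer than $k$ successes with probability at least $\varepsilon$. In the conclusion, $\varepsilon$ takes the place of $1-W$.

(ii) With $\gamma=1/2$ we obtain, for all values of $W$,
$$\ln\frac1{1-V}\le(7+2\ln k)\ln\frac2{1-W}.$$

## 3. The Case of Identical Components

The example of Proposition 1 depends on each grade of component being in limited supply. When all components have the same response function, the exponent no longer grows with $k$.

**Theorem 2.** *If there is one budget and $P_i=P$ for all $i$, then*
$$1-V\ge2^{-17k}(1-W)^8 .$$

**Proof.** We may assume $n\ge k$ and $W<1$. Put
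$$L=-\ln(1-W),\qquad b=L+k\ln4,\qquad f=n-k+1,$$
and call $h(x)=-\ln(1-P(x))$ the *hazard* of an investment $x$. For every integer $y$ with $1\le y\le\min(k,f)$,
$$h(x)>b/y\quad\text{implies}\quad x>A/(k-1+y).\tag{5}$$
Otherwise we could invest $x$ in each of $k-1+y\le n$ components. That plan would fail with probability at most $\binom{k-1+y}{y}e^{-yh(x)}<e^{-L}$, which is impossible.

Let $2^q$ be the largest power of $2$ not exceeding $\min(k,f)$. We classify an investment by its hazard $h$:

- it is of class $0$ if $h>b$;
- it is of class $s$, for $1\le s\le q$, if $b2^{-s}<h\le b2^{1-s}$;
- it is *light* if $h\le b2^{-q}$.

By (5), an investment of class $s$ exceeds $A/(k-1+2^s)$.

Given a policy, we prescribe one sequence of outcomes. All light components fail. For each $s$ and $m$, exactly $\lceil mr_s\rceil$ of the first $m$ components of class $s$ fail, where
$$r_s=\frac{2^s-1}{k-1+2^s}.$$
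We continue until the policy stops or $f$ failures have occurred. If $m_s$ components of class $s$ have then been built, the budget gives $\sum_s m_s/(k-1+2^s)<1$. The number of successes is at most
$$\sum_s m_s(1-r_s)=k\sum_s\frac{m_s}{k-1+2^s}<k .$$
Since $f$ failures also rule out a working system, the policy loses in either case.

We now bound the probability of this sequence. Each of its fewer than $k$ successes has hazard exceeding $b/k\ge\ln4$, and so has probability at least $1/2$. No component of class $0$ fails. The failures in the other classes have total hazard at most
$$\sum_{s\ge1}(m_sr_s+1)\,b2^{1-s}\le2b\sum_s\frac{m_s}{k-1+2^s}+2b\le4b .$$

If $f\le k$, there are at most $f$ light components, each of hazard at most $2b/f$. Their total hazard is then at most $2b$.

If $f>k$, each light component has hazard at most $\theta=2b/k$, and $\theta\ge4\ln2$. The function
$$h\mapsto\theta g_\theta(1-e^{-h})=-\ln\big(e^{-\theta}+(1-e^{-\theta})e^{-h}\big)$$
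is concave, vanishes at $0$, and is at least $\theta-\ln2\ge3\theta/4$ at $h=\theta$. It is therefore at least $3h/4$ on $[0,\theta]$. By (1), the light components have total hazard at most $\frac43\big((k-1)\theta+L\big)\le4b$.

Thus the prescribed sequence has probability at least $2^{-k}e^{-8b}=2^{-17k}(1-W)^8$. ∎

**Remark.** For $k=2$ the exponent $8$ cannot be replaced by any number below $3/2$, whatever the constant factor. Take $m\ge2$, $n=2m$, $A=2+\frac1{2m}$, $0<z<1$, and
$$P(x)=\begin{cases}0,&x<1/m,\\ 1-z,&1/m\le x<1,\\ 1-z^{2m-1},&1\le x<1+\frac1{2m},\\ 1,&x\ge1+\frac1{2m}.\end{cases}$$

A plan with two investments of at least $1$ has no other useful component, and only one of the two can be certain to work. A plan with one such investment has at most $m$ other useful components. A plan with none has at most $2m$ useful components. In each case it fails with probability at least $z^{2m-1}$.

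A policy can first invest $1$. After a success it buys a component that is certain to work, and after a failure it invests $1/m$ in each of $m$ components. It fails with probability at most $mz^{3m-2}$. Let $z\to0$ and then $m\to\infty$.

## 4. The Case of Low Reliability

If $W=0$ then $V=0$, because a winning path of positive probability gives a plan of positive reliability. We therefore assume $W>0$. In this section $c$ and $C$ denote positive absolute constants, whose values may change from line to line.

**Theorem 3.** *In every problem with $d$ resources,*
$$V\le C\,W\ln(e/W)\,\ln\big(1+\min(d,k)\big).$$
*In particular, with one budget, $V\le CW\ln(e/W)$ for all $n$, $k$ and $P_1,\dots,P_n$.*

**Proof.** Put $\delta=2W$ and $L=\ln(1/\delta)$. We may assume that $L$ exceeds any given absolute constant, since otherwise the result follows from $V\le1$.

Fix a policy and stop it at the $k$th success. It uses finitely many options, and we discard all other non-null options. Append to every plan $k+1$ fictitious components, each working with probability $W/(k+1)$. Every plan then has reliability at most $\delta$.

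For a plan $p$, including its fictitious components, put
$$\varphi_p(\theta)=\sum_i\ln(1-p_i+p_ie^\theta)-k\theta\qquad(\theta\ge0).$$
Then $\varphi_p'(\theta)+k$ and $\varphi_p''(\theta)$ are the mean and variance of the number of successes under the tilted probabilities $q_i=p_ie^\theta/(1-p_i+p_ie^\theta)$. Since $|\varphi_p'''|\le\varphi_p''$,
$$e^{-|\theta-\theta'|}\varphi_p''(\theta)\le\varphi_p''(\theta')\le e^{|\theta-\theta'|}\varphi_p''(\theta).\tag{6}$$

Under the policy, the product over the stages of $e^{\theta X_t}/(1-p_t+p_te^\theta)$ has mean $1$. On a winning path with plan $p$, this product is at least $e^{-\varphi_p(\theta)}$. Hence, for any finite measure $\mu$ on $[0,\infty)$,
$$\Pr(\text{the policy wins})\cdot\min_p\int e^{-\varphi_p}\,d\mu\le\mu[0,\infty).$$
It is thus enough to find $\mu$, of mass at most $CL\ln(1+\min(d,k))$, such that
$$\int e^{-\varphi_p}\,d\mu\ge ce^L\quad\text{for every plan }p.\tag{7}$$

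Fix a plan and write $\varphi=\varphi_p$. By Lemma 1 below, there is $\tau>0$ with $\varphi'(\tau)=-1/2$. With
$$J=-\varphi(\tau),\qquad v=\varphi''(\tau),\qquad \bar\tau=\min(\tau,1),$$
the lemma also gives
$$J\ge L/2,\qquad \bar\tau\sqrt v\ge\tfrac12,\qquad \tau\bar\tau v\le7J,\qquad e^{-J}\le C\delta\,\bar\tau\sqrt v.\tag{8}$$

Let $u=\max(J-L,0)$. We have $1/(2\sqrt v)\le\bar\tau$, and (6) shows that $\varphi\le-J+1$ on $[\tau,\tau+1/(2\sqrt v)]$. Hence
$$\int_\tau^{2\tau}e^{-\varphi}\,d\theta\ \ge\ \frac{ce^J}{\sqrt v}\ \ge\ \frac{ce^{L+u}}{\bar\tau v}.\tag{9}$$
The second inequality uses the last part of (8) when $u=0$, and the second part when $u>0$. Since $\bar\tau v\le7L(1+u)/\tau$, it follows that
$$\int_\tau^{2\tau}e^{-\varphi}\,\frac L\theta\,d\theta\ge ce^L.\tag{10}$$

We consider two cases.

*Case 1: $d\ge k$.* Let $\mu$ have density $L/\theta$ on $[L/(2k),8L]$. Its mass is $L\ln(16k)$. Since $\varphi'\ge-k$, we have $\tau\ge J/k\ge L/(2k)$. If $\tau\le4L$, then (10) gives (7). If $\tau>4L$, then $\varphi(\theta)\le-\theta/2\le-L$ on $[2L,4L]$, and (7) again holds.

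*Case 2: $d<k$.* By Lemma 2 below, there is a single $\theta_*\in(0,L]$ such that
$$\varphi_p(\theta_*)\le-L+\tfrac12\ln L+C+4d\theta_*\quad\text{for every plan }p.\tag{11}$$
If $d\theta_*\le\frac18\ln L$, a point mass of size $L$ at $\theta_*$ satisfies (7).

Otherwise, since $L$ is large, we have $d\theta_*\ge1$ and
$$\varphi_p(\theta_*)\le-L+B,\qquad B=12d\theta_* .$$
Let $\mu$ be the sum of the measure with constant density $d$ on $(0,\theta_*/d]$ and the measure with density $L/\theta$ on $[\theta_*/(2d),10B]$. Its mass is
$$\theta_*+L\ln(240d^2)\le CL\ln(1+d).$$
There are three possibilities for $\tau$.

If $\tau>5B$, then $\varphi'\le-1/2$ on $[\theta_*,5B]$. Hence $\varphi\le-L$ on $[3B,5B]$, which gives (7).

If $\theta_*/(2d)\le\tau\le5B$, then (10) gives (7).

If $\tau<\theta_*/(2d)$, put $\Delta=\theta_*-\tau$, so that $\Delta\ge\theta_*/2\ge\tau$. By Taylor's formula, (6), and the inequality $\Delta-1+e^{-\Delta}\ge\Delta\min(\Delta,1)/3$,
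$$-L+B\ge\varphi(\theta_*)\ge-J-\frac\Delta2+v(\Delta-1+e^{-\Delta})\ge-L-u-\frac{\theta_*}2+\frac{v\bar\tau\theta_*}6 .$$
As $1/\theta_*\le d$, this yields $\bar\tau v\le Cd(1+u)$. The density of $\mu$ is at least $d$ on $[\tau,2\tau]$, so (9) gives (7). ∎

It remains to prove the two lemmas. We keep the notation of the proof, including the fictitious components and the assumption that $L$ is large.

**Lemma 1.** *For every plan, $\varphi'(0)<-1/2$ and*
$$\min_{\theta\ge0}\varphi(\theta)\le-L+\tfrac12\ln L+C.$$
*There is a point $\tau>0$ with $\varphi'(\tau)=-1/2$, and it satisfies (8).*

**Proof.** We use two known facts. The distribution of a sum of independent Bernoulli variables is unimodal. If its mean is an integer, that integer is both a mode [3] and a median [10].

In particular $\varphi'(0)<0$, since otherwise the reliability would be at least $1/2$. Because of the fictitious components, $\varphi$ is strictly convex and eventually increasing. Let $t>0$ be its minimizer, and put
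$$I=-\varphi(t),\qquad\sigma^2=\varphi''(t),\qquad\bar t=\min(t,1).$$

Under the probabilities $Q$ tilted by $t$, the number of successes $S$ has mean $k$. Thus $Q(S=k+j)$ is nonincreasing in $j\ge0$. By the median property and Chebyshev's inequality, its first $N=\lfloor2\sigma\rfloor+1$ terms have sum at least $1/4$. As $e^{-tj}$ is also decreasing in $j$,
$$\delta\ge e^{-I}\sum_{j\ge0}Q(S=k+j)e^{-tj}\ge\frac{e^{-I}}{4N}\sum_{j<N}e^{-tj}\ge\frac{e^{-I}}{8(1+\bar t\sigma)}.\tag{12}$$
For the last step, the average of $e^{-tj}$ over $j<N$ is at least $1/N$, and also at least $1/(1+tN)$.

Integration by parts gives $I=\int_0^t s\varphi''(s)\,ds$. Restricting the integral to $[t-\bar t/2,t]$ and using (6), we obtain $t\bar t\sigma^2\le7I$. So (12) implies $e^{-I}\le8\delta(1+\sqrt{7I})$, whence
$$I\ge L-\tfrac12\ln L-C.$$

An integer-valued variable with mean $k-r$, where $0\le r\le1/2$, has variance at least $r(1-r)\ge r/2$. Hence $-\varphi'\le2\varphi''$ wherever $-1/2\le\varphi'\le0$, and $\varphi$ decreases by at most $1$ over that region. Since $I>1$, we must have $\varphi'(0)<-1/2$. Therefore $\tau$ exists. Moreover $J\ge I-1\ge L/2$, and the same variance bound gives $v\ge1/4$.

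We also have
$$J=\frac\tau2+\int_0^\tau s\varphi''(s)\,ds,$$
which gives $\tau\bar\tau v\le7J$ as before. If $\tau<1$, then (6) gives $2\le J\le\frac12+\frac e2\tau^2v$, and so $\tau^2v\ge1$. Thus $\bar\tau\sqrt v\ge1/2$ whether $\tau<1$ or $\tau\ge1$.

Finally, for $\tau\le\theta\le t$,
$$|\varphi''(\theta)-v|\le\int_\tau^t\varphi''=\tfrac12 ,$$
so $\sigma^2\le3v$. If $\tau\ge1$, then $\bar t=\bar\tau$. If $\tau<1$, then $v\ge1$ and $\varphi''\ge v/2$ on $[\tau,t]$, whence $t-\tau\le1/v\le\tau$. In both cases $\bar t\sigma\le2\sqrt3\,\bar\tau\sqrt v$. Substituting in (12) and using $J\ge I-1$ gives the last part of (8). ∎

**Lemma 2.** *There is $\theta_*\in(0,L]$ for which (11) holds.*

**Proof.** A *relaxed plan* $y$ assigns to each of the $n$ components a probability distribution on its options, in such a way that the $d$ expected total costs are within budget. Relaxed plans form a polytope. Define $\varphi_y$ by averaging each component's term over its options, leaving the fictitious terms unchanged.

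The function $\varphi_y(\theta)-(d+1)\theta$ is affine in $y$ and convex in $\theta\in[0,L]$. By the minimax theorem it has a saddle point $(y_*,\theta_*)$, with $y_*$ maximizing and $\theta_*$ minimizing. Every plan $p$ satisfies $\varphi_p(\theta_*)\le\varphi_{y_*}(\theta_*)$, so it suffices to bound the right side.

If $\theta_*=L$, comparison with $\theta=0$ gives $\varphi_{y_*}(L)\le(d+1)L\le-L+4dL$, as required.

Suppose that $\theta_*<L$. Then $\varphi'_{y_*}(\theta_*)\ge d+1$, with equality if $\theta_*>0$. Among relaxed plans with $\varphi_y'(\theta_*)=\varphi_{y_*}'(\theta_*)$, choose a vertex maximizing $\varphi_y(\theta_*)$. Apart from nonnegativity there are $n+d+1$ constraints. So this vertex has at most $n+d+1$ positive coordinates, and at most $d+1$ components are split between options.

Give those components the null option. The result is a plan $p$. Each component contributes between $0$ and $\theta_*$ to $\varphi(\theta_*)$, and between $0$ and $1$ to $\varphi'(\theta_*)$. Hence
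$$\varphi_p(\theta_*)\ge\varphi_{y_*}(\theta_*)-(d+1)\theta_*,\qquad0\le\varphi_p'(\theta_*)\le\varphi_{y_*}'(\theta_*).$$
Lemma 1 now excludes $\theta_*=0$, so $0\le\varphi_p'(\theta_*)\le d+1$. By convexity,
$$\min_{\theta\ge0}\varphi_p(\theta)\ge\varphi_p(\theta_*)-(d+1)\theta_*\ge\varphi_{y_*}(\theta_*)-4d\theta_* .$$
The bound on the minimum in Lemma 1 completes the proof. ∎

## 5. The Special Case $P(x)=\min\{1,\,sx/(1-x)\}$

The logarithm in Theorem 3 is needed in the original model of [6], already for $k=2$ and a continuous response function.

**Proposition 2.** *Let $k=2$, $A=1$ and $0<s<1$. Let every component have response $P(x)=\min\{1,sx/(1-x)\}$ for $x<1$, with $P(1)=1$. Then $W=s^2$ for every $n\ge2$, while*
$$\liminf_{n\to\infty}V\ge e^{-s}s^2\ln(1+1/s).$$
*As $s\to0$, the right side is $(\frac12+o(1))\,W\ln(1/W)$.*

**Proof.** We may assume that a plan has $\sum x_i=1$ and all $x_i<1$. Since $2-x_i-x_j\ge1$, its reliability is at most
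$$s^2\sum_{i<j}\frac{x_ix_j(2-x_i-x_j)}{(1-x_i)(1-x_j)}=s^2\sum_{i\ne j}\frac{x_ix_j}{1-x_i}=s^2 .$$
Two investments of $1/2$ attain this value.

Consider the policy that invests $1/n$ at each stage until the first success, and then puts all that remains into one component. As $n\to\infty$, its reliability tends to
$$\int_0^1se^{-st}P(1-t)\,dt\ge se^{-s}\int_0^1\min\Big(1,\frac{s(1-t)}t\Big)dt=e^{-s}s^2\ln(1+1/s).\qquad∎$$

## 6. A Related Problem

With one budget, the bound of Theorem 3 does not depend on $k$. With several resources, the additional factor cannot be removed.

**Proposition 3.** *Let $k\ge2$ and $m=\min(d,k-1)$. There are problems with $d$ resources and threshold $k$ for which $W\to0$ and*
$$V\ge\frac12\Big(\frac12+\frac13+\dots+\frac1{m+1}-o(1)\Big)\,W\ln\frac1W .$$

**Proof.** By adding unused resources, and components that work with certainty at no cost, we may assume that $d=m$ and $k=m+1$. Let every budget be $1$. Put $t_j=(j!\,\delta)^{1/j}$, with $\delta$ so small that $t_1<\dots<t_{m+1}<1$.

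There are $\lfloor Nt_{m+1}\rfloor$ *small* components. Each can be built at a cost of $1/N$ in every resource, and then works with probability $1/N$. There are also $m$ *large* components. For any $0<t\le t_{j+1}$, the $j$th of these can be built at a cost of $1-t$ in resource $j$ alone, and then works with probability $\min\{1,(t_j/t)^j\}$.

Suppose that a plan spends $t$ on small components. The probability that at least $j$ of them work is at most $t^j/j!$. If $t\le t_1$, the system needs at least one small success, so its reliability is at most $\delta$.

If $t_j<t\le t_{j+1}$, the first $j-1$ large components cannot be afforded. The system then needs either $j+1$ small successes, or $j$ small successes together with the $j$th large component. Its reliability is at most
$$\frac{t^{j+1}}{(j+1)!}+\frac{t^j}{j!}\Big(\frac{t_j}t\Big)^j\le2\delta .$$
Thus $W\le2\delta$.

Now build the small components one at a time. If the first success occurs at an expenditure in $(t_j,t_{j+1}]$, continue until the $j$th success. If that occurs at an expenditure $t\le t_{j+1}$, spend $1-t$ on each of the large components $j,\dots,m$. All but the first of these are certain to work.

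As $N\to\infty$, the small successes converge to a Poisson process of rate $1$. The reliability of the policy therefore tends to
$$\sum_{j=1}^m\int_{t_j}^{t_{j+1}}e^{-t}\frac{(t-t_j)^{j-1}}{(j-1)!}\cdot\frac{j!\,\delta}{t^j}\,dt .$$
As $\delta\to0$, the $j$th term equals
$$(1+o(1))\,j\delta\ln\frac{t_{j+1}}{t_j}=(1+o(1))\frac{\delta\ln(1/\delta)}{j+1}.$$
Since $W\le2\delta$, the proposition follows. ∎

**Remark.** We have not determined the best exponent in Theorem 2, or whether its factor $2^{-17k}$ can be replaced by a negative power of $k$ at the cost of a larger absolute exponent. We also do not know whether the constant $1/2$ in Proposition 2 is asymptotically the largest possible for one budget.
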